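# Leader-Follower Linear-Quadratic Stochastic Graphon Games: A Necessary and Sufficient Condition for Uniformly Well-Posed Exact Equilibria on Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic stochastic games with one leader and $N$ heterogeneous followers on a network, with indefinite weights and controlled diffusions. Each player uses open-loop controls adapted to a prescribed set of the Brownian motions, which contains its own and the leader's. The networks are assumed to converge in operator norm, the coefficients uniformly, and the initial states and bounded averaging weights in $L^2$. We prove that the finite games are uniformly well posed if and only if the limiting problem satisfies a Riccati condition, a uniqueness condition and a convexity condition. The last two are indexed by the subpopulations that share information. Under these conditions, every sufficiently large game has a unique exact Stackelberg-Nash equilibrium, which converges to the graphon equilibrium. Suppose further that the network is dense, the leader observes only its own noise, and at most $k$ followers observe each follower's noise. Apart from the error in the data, the controls then converge at rate $1/N$ for the leader and at root-mean-square rate $\sqrt k/N$ for the followers. Both rates are attained. Examples show that additional information can destroy the equilibrium.

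## 1 Introduction

*Mean field games*, due to Lasry and Lions [4] and Huang et al. [5], replace a large symmetric game by a limiting problem for one representative player. On a network, a graphon aggregate takes the place of the population average. This leads to the static games of Parise and Ozdaglar [6], the dynamic games of Caines and Huang [7], and the *linear-quadratic* (LQ) games of Aurell et al. [8]. The limiting equilibrium is commonly used to build approximate equilibria on finite networks, as in [9] and in the recent work of Chen and Shi [3], which relies on monotonicity conditions. Neuman and Tuschmann [10] proved convergence of exact Nash equilibria for LQ games without a leader, under a coercivity condition and with one filtration shared by all players.

In a Stackelberg game, a leader commits to a strategy and the followers respond. We refer to [11] for the stochastic LQ theory and to [12, 13, 14] for large populations. Chen and Shi introduced leader-follower graphon games in [2], and treated indefinite weights and general state coupling in [1]. Theorem 5.1 of [1] constructs a decentralized $(\varepsilon_1,\varepsilon_2)$-Stackelberg-Nash equilibrium, with error of order $N^{-1/2}$ plus a row-wise $L^1$ error of the data. The coefficients there do not depend on the follower, the leader's averaging weight is an eigenfunction of the graphon, and the followers' finite-player costs are assumed to be coercive.

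Exact decentralized equilibria were obtained by a conditioning method in [15] and, with a leader, by Cong et al. [16]. The model of [16] has exchangeable followers, uncoupled dynamics, additive noise and positive control weights. For symmetric Nash games, Huang and Zhou [17] characterized solvability for all large $N$ through a limiting equation, and Huang and Yang [18] obtained $O(1/N)$-equilibria. For static games, Miyashita and Ui [19] related uniqueness under all information structures to spectral properties of the payoff operator. The form of our main theorem is modelled on the questions asked in [17] and [19].

We study the exact equilibria of the finite games of [1], in a more general setting. Under the convergence of the data stated in Assumption 3.1, our contributions are the following.

(1) For every sequence of noise-observation patterns, we characterize uniform well-posedness of the finite games by three conditions (A1)–(A3) on the limiting problem. Under these conditions, a unique equilibrium with $\varepsilon_1=\varepsilon_2=0$ exists for all large $N$. Both the decentralized and the centralized strategy classes of [1] are covered.

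(2) The coefficients may depend on the follower, a case left open in [1]. No eigenfunction or monotonicity condition is imposed. The networks may be directed, signed, or sparse with diverging degrees.

(3) Under (A1)–(A3), the exact equilibria converge to the graphon equilibrium at explicit rates. The rates for the controls are attained on the complete graph.

(4) Solvability of the graphon game alone does not decide existence. We give one game in which sharing information among half of the followers leaves no Nash equilibrium, and one in which observing a single follower's noise makes the leader's cost unbounded below.

Conditions (A2) and (A3) ask for more than the bare solvability of the limit assumed in [1, Theorem 5.1]. They are necessary for uniform well-posedness, and Example 7.4 shows that bare solvability does not suffice even for approximate equilibria.

The proof uses two known devices. One is the Hoeffding–Efron–Stein decomposition [20]. The other is the reduction of stochastic Fredholm equations to deterministic equations on terminal subintervals, as in [21, 10].

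Section 2 collects these tools, and Section 3 formulates the finite game. Section 4 treats the limiting problem. The main theorem is stated and proved in Section 5. Sections 6 and 7 contain special cases and examples, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Graphon operators and stable sequences

Let $I=(0,1]$, $I_i=(\frac{i-1}N,\frac iN]$ and $[N]=\{1,\dots,N\}$. We identify an $N$-tuple $f=(f^i)$ with a step function on $I$, so that $\|f\|^2=N^{-1}\sum_i\|f^i\|^2$. A matrix $(a_{ij})$ then corresponds to the operator $G_N$ on $L^2(I)$ with kernel $Na_{ij}$ on $I_i\times I_j$.

A *profile* is a measurable function $\theta:I\to[0,1]$. Profiles carry the weak-$*$ topology, in which they form a compact metrizable set. The letters $K,c$ denote positive constants that do not depend on $N$, the player or the controls.

**Definition 2.1.** A bounded sequence of operators is *stable* if, for large $N$, its terms have uniformly bounded inverses. We write $\mathcal A\sim\mathcal A'$ if both sequences are stable or neither is.

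**Lemma 2.1.** *Stability is unaffected by adding a sequence that tends to zero in norm, or by multiplying by a stable sequence. For bounded sequences $X,Y$, we have $1-XY\sim1-YX$.*

*Proof.* Use the Neumann series and the identity $(1-YX)^{-1}=1+Y(1-XY)^{-1}X$. ∎

### 2.2 Two decompositions of adapted processes

Let $W^0,W^1,\dots$ be independent scalar Brownian motions with augmented filtration $(\mathcal F_t)$. Let $\mu$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We write $\mathbb L$ for the progressive processes, with values in a Hilbert space clear from the context, such that
$$\|f\|^2=\mathbb E\int|f_t|^2\mu(dt)<\infty.$$
Controls are set to zero at time $T$.

For a finite set $S\subset\{1,2,\dots\}$, let $\mathbb F^S$ be generated by $W^0$ and $(W^j)_{j\in S}$. Put $(\Pi_Sf)_t=\mathbb E[f_t|\mathcal F^S_t]$. Since $\Pi_S\Pi_{S'}=\Pi_{S\cap S'}$, inclusion–exclusion gives mutually orthogonal projections $\Delta_S$ with
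$$\sum_S\Delta_S=1,\qquad \Pi_{S'}=\sum_{S\subset S'}\Delta_S.\tag{2.1}$$

Martingale representation gives a second orthogonal decomposition,
$$f_t=\mathbb Ef_t+\sum_{k\ge0}\int_0^tf^{(k)}(s,t)\,dW^k_s.\tag{2.2}$$
We call $f^{(k)}(s,\cdot)\in L^2([s,T],\mu)$ an *innovation* of $f$. Let $\mathsf P_k$ be the orthogonal projection onto the $k$th integral in (2.2). It commutes with $\Pi_S$, and $\Pi_S\mathsf P_k=0$ for $k\notin S\cup\{0\}$.

An operator on $\mathbb L$ is *flat* if it is a finite sum of products of bounded deterministic multiplications and of forward and backward operators
$$f\mapsto\int_0^tk(t,r)f_r\,dr,\qquad f\mapsto\mathbb E\Big[\int_{[t,T]}k(t,r)f_r\,\mu(dr)\Big|\mathcal F_t\Big]$$
with bounded deterministic kernels. For flat $\mathcal A$, let $\mathcal A_s$ be the deterministic operator on $L^2([s,T],\mu)$ obtained by starting all forward integrals at $s$.

**Lemma 2.2.** *(1) A flat operator commutes with every $\Pi_S$ and $\mathsf P_k$, and*
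$$\mathbb E\mathcal Af=\mathcal A_0\mathbb Ef,\qquad(\mathcal Af)^{(k)}(s,\cdot)=\mathcal A_sf^{(k)}(s,\cdot).$$

*(2) If a linear operator $\mathcal V$ satisfies $\mathbb E|(\mathcal Vf)_t|^2\le K\int_0^t\mathbb E|f_s|^2ds$ for all $t$, then $1-\mathcal V$ has the inverse $\sum_n\mathcal V^n$, whose norm is bounded in terms of $K$ and $T$.*

*Proof.* It suffices to check (1) for each factor, where it follows from the stochastic Fubini theorem and the martingale property. In (2), iteration gives $\|\mathcal V^n\|^2\le(1+T)K^nT^{n-1}/(n-1)!$. ∎

## 3 Problem formulation

### 3.1 The finite-player game

Follower $i$ has state $X^i$ and control $\alpha^i$. The leader has state $X^l$ and control $\beta$. All are finite-dimensional, and we usually suppress the index $N$. Put
$$\upsilon^i=\sum_ja_{ij}X^j,\qquad M=\frac1N\sum_jw_jX^j,\qquad\zeta=(X^l,M,\beta),\qquad z^i=(\upsilon^i,\zeta).$$
We call $z^i$ the *environment* of follower $i$. The system equations are
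$$\begin{cases}dX^i=(A^iX^i+B^i\alpha^i+E^iz^i+b^i)dt+(C^iX^i+D^i\alpha^i+F^iz^i+\sigma^i)dW^i,\\ dX^l=(A^lX^l+B^l\beta+E^lM+b^l)dt+(C^lX^l+D^l\beta+F^lM+\sigma^l)dW^0,\end{cases}\tag{3.1}$$
with deterministic initial states $x_0^i$ and $x_0^l$. With $\chi^i=(X^i,\alpha^i,z^i)$, the costs are
$$J^i=\frac12\mathbb E\int\langle Q_t^i\chi^i_t,\chi^i_t\rangle\mu(dt),\qquad J^l=q(z):=\frac12\mathbb E\int\langle Q^l_t\zeta_t,\zeta_t\rangle\mu(dt).$$
Thus $Q^i_T$ and $Q^l_T$ are the terminal weights. All coefficients are bounded deterministic functions of $t$, and the weights are symmetric with no sign condition. The leader's coefficients and initial state do not depend on $N$. This model contains the LQ model of [1].

An *observation pattern* consists of sets $S_0,S_1,\dots,S_N\subset[N]$ with $i\in S_i$ for $i\ge1$. Follower $i$ chooses from the space $\mathcal U^i$ of square-integrable $\mathbb F^{S_i}$-progressive controls. The leader commits to a control in the corresponding space $\mathcal U^0$. Put $\mathcal U=\prod_{i\ge1}\mathcal U^i$. The decentralized class of [1] is $S_0=\emptyset$, $S_i=\{i\}$, and its centralized class is $S_0=S_i=[N]$.

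**Definition 3.1.** The sequence of games is *uniformly well posed* if, for some $c>0$ and all large $N$, the following hold.

- **(W1)** The Hessian of each $J^i$ in $\alpha^i\in\mathcal U^i$ is at least $c$.
- **(W2)** For all $\beta\in\mathcal U^0$ and $f\in\mathcal U$, the followers' game with costs $J^i+\langle f^i,\alpha^i\rangle$ has exactly one Nash equilibrium, and it is $c^{-1}$-Lipschitz in $f$.
- **(W3)** If $\hat\alpha(\beta)$ denotes this equilibrium for $f=0$, the Hessian of $\mathcal J_N(\beta)=J^l(\beta;\hat\alpha(\beta))$ on $\mathcal U^0$ is at least $c$.

In this case $\mathcal J_N$ has a unique minimizer $\hat\beta$, and $(\hat\beta,\hat\alpha(\hat\beta))$ is the unique exact Stackelberg-Nash equilibrium.

### 3.2 Convergence of the data

Let $\mathbf c^N$, $x_0^N$, $w^N$ be the step functions formed from the followers' coefficient tuples $(A,B,C,D,E,F,b,\sigma,Q)$, their initial states, and the weights $w_j$. The following assumption is in force throughout.

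**Assumption 3.1.** We have $\sup_N\|w^N\|_\infty<\infty$. There are a bounded operator $G$ on $L^2(I)$, bounded coefficient tuples $(\mathbf c^u)_{u\in I}$, and functions $x_0,w\in L^2(I)$ such that
$$\delta_N:=\|G_N-G\|_{\rm op}+\sup_{u,t}|\mathbf c_t^{N,u}-\mathbf c_t^u|+\|x_0^N-x_0\|_2+\|w^N-w\|_2\to0.$$

The operator $G$ is compact, being a limit of finite-rank operators. We measure the influence of a single follower, and the part of it that others observe, by
$$\eta_N=\frac1N+\max_i\Big(|a_{ii}|+\sum_j(a_{ij}^2+a_{ji}^2)\Big),\qquad\rho_N^2=\min\Big\{\eta_N,\ \max_j\sum_{i\ge1:\,j\in S_i}(a_{ij}^2+\eta_N^2)\Big\}.$$
Then $\eta_N\to0$. Indeed, with $e_i=\sqrt N\mathbf 1_{I_i}$, the two sums of squares are $\|G_N^*e_i\|^2$ and $\|G_Ne_i\|^2$. They tend to zero uniformly in $i$, because $G$ is compact and every sequence $e_{i_N}$ is weakly null. For large $N$ we have $\eta_N\le\rho_N\le\sqrt{\eta_N}$.

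### 3.3 Existence and uniqueness of system solutions

Regard $z^i$ and $M$ in (3.1) as given inputs, and write the solutions as
$$X^i=\mathcal B_i\alpha^i+\mathcal E_iz^i+y^i,\qquad X^l=\mathcal B^l\beta+\mathcal E^lM+y^l.$$
Conditioning in (3.1) shows that $\mathcal B_i,\mathcal E_i$ commute with $\Pi_S$ if $i\in S$, and that $\mathcal B^l,\mathcal E^l$ commute with every $\Pi_S$.

If $\mathcal A$ is such a solution operator, driven by $W^i$, let $\mathcal A^\flat$ be the flat operator obtained by deleting the diffusion term. Variation of constants gives
$$(1-\mathsf P_i)(\mathcal A-\mathcal A^\flat)=0.\tag{3.2}$$
In particular $\Pi_S\mathcal E_i=\mathcal E_i^\flat\Pi_S$ for $i\notin S$. So every $\mathcal E_i$ preserves the kernel of every $\Pi_S$.

Write $\mathcal B=\operatorname{diag}(\mathcal B_i)$, and likewise for other operators. In particular, $\mathsf P=\operatorname{diag}(\mathsf P_i)$ and $\Pi=\operatorname{diag}(\Pi_{S_i})$. Define
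$$(\Gamma X)^i=(\upsilon^i,\mathcal E^lM,M,0),\qquad p(\beta)=(0,\mathcal B^l\beta+y^l,0,\beta),$$
and let $p'$ be the linear part of $p$. System (3.1) becomes
$$X=\mathcal B\alpha+\mathcal Ez+y,\qquad z=\Gamma X+p(\beta).\tag{3.3}$$

**Proposition 3.1.** *The operators $\Gamma$ and $(1-\Gamma\mathcal E)^{-1}$ are bounded uniformly in $N$, so (3.3) has a unique solution. With $\Lambda=(1-\Gamma\mathcal E)^{-1}\Gamma$, the following estimates hold.*

*(1) For every $f$, $\|(\Gamma f)^i\|^2\le K\eta_N\sum_j\|f^j\|^2$.*

*(2) If the $f^j$ are pairwise orthogonal, then*
$$\|\Gamma f\|+\|\Lambda f\|\le K\sqrt{\eta_N}\|f\|,\qquad\|(\Lambda f)^i\|^2\le K\sum_j(a_{ij}^2+\eta_N^2)\|f^j\|^2.$$
*The diagonal blocks satisfy $\|\Gamma_{ii}\|+\|\Lambda_{ii}\|\le K\eta_N$.*

*(3) $\|\Gamma\mathsf P\|+\|\mathsf P\Gamma\|\le K\sqrt{\eta_N}$.*

*Proof.* The bound on $\Gamma$ follows from Assumption 3.1, and Lemma 2.2(2) applies to $\Gamma\mathcal E$. Since $\|\Gamma_{ij}\|\le|a_{ij}|+K/N$, the Cauchy–Schwarz inequality gives (1).

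For orthogonal $f^j$ we have $\|(\Gamma f)^i\|^2\le K\sum_j(a_{ij}^2+N^{-2})\|f^j\|^2$. Summing over $i$ gives the first bound in (2). For the second, write $\Lambda=\Gamma+\Gamma\mathcal E\Lambda$, and apply (1) and the first bound to the last term. A tuple with one nonzero entry gives the bound on $\Lambda_{ii}$.

The bound on $\Gamma\mathsf P$ is a case of (2). Finally,
$$\sum_i\Big\|\mathsf P_i\sum_ja_{ij}f^j\Big\|^2\le\eta_N\sum_{i,j}\|\mathsf P_if^j\|^2\le\eta_N\sum_j\|f^j\|^2.$$
The other components of $\Gamma f$ form a process $h$ that is the same for all $i$, and $N^{-1}\sum_i\|\mathsf P_ih\|^2\le N^{-1}\|h\|^2$. ∎

## 4 Solution of the limiting problem

### 4.1 The followers' problem

Consider one follower, driven by $W^i$, and omit its index. For a given environment $z\in\mathbb L$, its cost is a quadratic functional $j(\alpha,z)$ of all square-integrable $(\mathcal F_t)$-progressive controls. Write
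$$\nabla_\alpha j=\mathcal H\alpha+\mathcal Lz+\ell.$$
The operators $\mathcal H,\mathcal L$ are built from $\mathcal B,\mathcal E,Q$ and their adjoints. They therefore commute with $\Pi_S$ whenever $i\in S$. Likewise, $\ell$ is $\mathbb F^{\{i\}}$-adapted.

Denote the blocks of $Q$ by $Q_{xx}$, $Q_{\alpha x}$, and so on. The Riccati equation is
$$\dot P+PA+A^\top P+C^\top PC+Q_{xx}-\hat S^\top\hat R^{-1}\hat S=0,\qquad P_T=Q_{xx}(T),\tag{4.1}$$
where $\hat R=Q_{\alpha\alpha}+D^\top PD$ and $\hat S=Q_{\alpha x}+B^\top P+D^\top PC$.

**Condition (A1).** For every tuple $\mathbf c^u$, equation (4.1) has a solution with $|P|\le K$ and $\hat R\ge c$ a.e., uniformly in $u$.

We assume (A1) for the rest of this section. The vector field in (4.1) is Lipschitz in $(P,\mathbf c)$ on bounded sets where $\hat R\ge c/2$. By Gronwall's inequality, all nearby tuples have such solutions, with Lipschitz dependence on the tuple. This covers all followers of the $N$th game for large $N$.

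For $t<T$, set
$$\Psi=-\hat R^{-1}\hat S,\qquad V=Q_{\alpha z}+D^\top PF,\qquad U=Q_{xz}+PE+C^\top PF+\Psi^\top V,$$
and set $V_T=0$, $U_T=Q_{xz}(T)$. Let $\hat{\mathcal B},\hat{\mathcal E}$ be defined as $\mathcal B,\mathcal E$, with $(A+B\Psi,C+D\Psi)$ in place of $(A,C)$.

**Proposition 4.1 (Best response).** *We have $\mathcal H\ge c$. With $\mathcal K=-\mathcal H^{-1}\mathcal L$, the response operator $\mathcal R=\mathcal E+\mathcal B\mathcal K$ equals*
$$\mathcal R=\hat{\mathcal E}-\hat{\mathcal B}\hat R^{-1}(V+\hat{\mathcal B}^*U).\tag{4.2}$$
*If $\mathcal R^\flat$ is defined by (4.2) with $\hat{\mathcal B}^\flat,\hat{\mathcal E}^\flat$ in place of $\hat{\mathcal B},\hat{\mathcal E}$, then*
$$(1-\mathsf P_i)(\mathcal R-\mathcal R^\flat)(1-\mathsf P_i)=0,\qquad\Pi_\emptyset\mathcal R\Pi_\emptyset=\mathcal R^\flat\Pi_\emptyset.\tag{4.3}$$

*Proof.* Take $x_0=b=\sigma=0$ and put $v=\alpha-\Psi X$, so that $X=\hat{\mathcal B}v+\hat{\mathcal E}z$. Itô's formula for $\langle PX,X\rangle$ gives
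$$j=\tfrac12\langle\hat Rv,v\rangle+\langle v,Vz\rangle+\langle X,Uz\rangle+(\text{terms in }z\text{ alone}),$$
with inner products in $\mathbb L$. For $z=0$ we have $\|\alpha\|\le K\|v\|$, so $\mathcal H\ge c$. Minimizing over $v$ gives (4.2).

The first identity in (4.3) follows from (3.2), its adjoint, and Lemma 2.2(1). It implies the second, because $\Pi_\emptyset\mathsf P_i=\mathsf P_i\Pi_\emptyset=0$. ∎

The optimal control and state for a given $z$ are thus
$$\alpha=\mathcal Kz-\mathcal H^{-1}\ell,\qquad X=\mathcal Rz+\check y,\qquad\text{where }\check y=y-\mathcal B\mathcal H^{-1}\ell.\tag{4.4}$$
If $z$ is $\mathbb F^\emptyset$-adapted, then $\Pi_\emptyset X=\mathcal R^\flat z+g$ with $g=\Pi_\emptyset\check y$. By standard SDE estimates, $\mathcal E^\flat$, $\mathcal R^\flat$ and the affine map $x_0\mapsto g$ are Lipschitz in the coefficient tuple.

Now use the tuple $\mathbf c^u$ and initial state $x_0^u$ at each $u\in I$, and write $g_\infty=(g^u)$. For a profile $\theta$, define
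$$\Gamma_\infty m=\Big(Gm,\ \mathcal E^l\!\int_Iwm,\ \int_Iwm,\ 0\Big),\qquad\mathcal R^\theta=\theta\mathcal R^\flat+(1-\theta)\mathcal E^\flat,\qquad\mathcal T^\theta=1-\Gamma_\infty\mathcal R^\theta.$$
Here a fraction $\theta(u)$ of the followers of type $u$ reacts to a change of environment, while the others are only carried along by their dynamics.

For $\mathbb F^\emptyset$-adapted $\beta$, the consistency condition of the graphon game is
$$\mathcal T^1z^\infty=\Gamma_\infty g_\infty+p(\beta).\tag{4.5}$$
In [1], the consistency condition is derived from the conditional exact law of large numbers. We take (4.5) as the definition of the limiting Nash response.

**Definition 4.1.** A profile $\theta$ is *regular* if, for every $s\in[0,T)$, the following deterministic problem on $[s,T]$ has only the zero solution, with $x,\varphi,x'$ taking values in $L^2(I)$:
$$\begin{cases}\dot x=(A+B\Psi)x-B\hat R^{-1}(Vz+B^\top\varphi)+Ez,&x_s=0,\\ \dot\varphi=-(A+B\Psi)^\top\varphi-Uz,&\varphi_T=U_Tz_T,\\ \dot x'=Ax'+Ez,&x'_s=0,\\ \dot x^l=A^lx^l+E^l\int_Iwm,&x^l_s=0,\\ m=\theta x+(1-\theta)x',\quad z=(Gm,x^l,\int_Iwm,0).\end{cases}\tag{4.6}$$

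The profile $0$ is always regular, since $(x',x^l)$ then solves a homogeneous forward equation.

**Proposition 4.2 (Consistency condition).** *If $\theta$ is regular, then $\mathcal T^\theta$ is invertible on $\mathbb L$. Otherwise, none of its restrictions to the spaces $\Delta_S\mathbb L$ is invertible.*

*Proof.* Let $\mathcal S$ be the flat operator obtained from $\mathcal T^\theta$ by replacing $\mathcal E^l$ with $(\mathcal E^l)^\flat$. Let $\Phi$ be the fundamental matrix of $A^l$. Variation of constants gives $\mathcal T^\theta=\mathcal S-\mathcal I\mathcal Y$, where
$$(\mathcal Iv)_t=\Big(0,\int_0^t\Phi(t,r)v_r\,dW^0_r,0,0\Big),\qquad\mathcal Yz=(C^l\mathcal E^l+F^l)\int_Iw\,\mathcal R^\theta z.$$

The function $\mathcal R^\theta_sz$ is a sum of terms $\int_s^tk(t,r)(\mathcal Dz)_r\,dr$, where $\mathcal D$ is bounded and does not depend on $s$, and $k$ is bounded and Lipschitz in $t$. So $\mathcal R_s^\theta$ maps the unit ball to uniformly bounded, uniformly $\frac12$-Hölder functions of $t$. Since $G$ is compact, the Arzelà–Ascoli theorem shows that $1-\mathcal S_s$ is compact. Extended by zero to $[0,T]$, this operator is also norm-continuous in $s$. The kernel of $\mathcal S_s$ corresponds to the solutions of (4.6), and $\mathcal S_T=1$.

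Suppose that $\theta$ is regular. By the Fredholm alternative and continuity, the inverses $\mathcal S_s^{-1}$ exist and are uniformly bounded. Hence $\mathcal S$ is invertible by Lemma 2.2(1). The process $z=\mathcal S^{-1}\mathcal Iv$ has mean zero. Its only innovations are $z^{(0)}(s,\cdot)$, of norm at most $K|v_s|$. The Itô isometry therefore gives
$$\mathbb E|(\mathcal R^\theta z)_t|^2+\mathbb E|(\mathcal Yz)_t|^2\le K\int_0^t\mathbb E|v_s|^2ds.$$
By Lemma 2.2(2), $1-\mathcal Y\mathcal S^{-1}\mathcal I$ is invertible. Hence so is $\mathcal T^\theta=\mathcal S(1-\mathcal S^{-1}\mathcal I\mathcal Y)$.

Suppose that $\theta$ is not regular. The Fredholm alternative gives $s<T$ and a unit vector $\psi$ with $\mathcal S_s^*\psi=0$. Define $f\in\Delta_S\mathbb L$ by
$$f_t=\psi_t\prod_{j\in S\cup\{0\}}\frac{W^j_{t\wedge(s+h)}-W^j_{t\wedge s}}{\sqrt h}.$$
Its innovations are scalar multiples of $\psi|_{[r,T]}$, and they occur only at times $r\in[s,s+h]$. As $h\downarrow0$, we get $\|f\|\to1$ and, by continuity in $r$, $\|\mathcal S^*f\|\to0$. Moreover, $\sup_t\mathbb E|(\mathcal Yz)_t|^2\le K\|z\|^2$ for every $z$, so
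$$|\langle f,\mathcal I\mathcal Yz\rangle|\le K\sqrt h\,\|z\|.$$
Thus $(\mathcal T^\theta)^*f\to0$, and the restriction is not invertible. ∎

### 4.2 The leader's problem

For regular $\theta$, define
$$\mathcal Q^\theta(\beta)=q\big((\mathcal T^\theta)^{-1}p'\beta\big),\qquad\lambda(\theta)=\inf\{\mathcal Q^\theta(\beta):\beta\text{ is }\mathbb F^\emptyset\text{-adapted},\ \|\beta\|=1\}.$$
The form $\mathcal Q^\theta$ is the quadratic part of the leader's cost when only the subpopulation $\theta$ reacts.

**Proposition 4.3 (Continuity in the profile).** *The regular profiles form an open set, on which $\|(\mathcal T^\theta)^{-1}\|$ is locally bounded and $\lambda$ is continuous. If $\theta_k\to\theta$ and the restrictions of $\mathcal T^{\theta_k}$ to some spaces $\Delta_{S^{(k)}}\mathbb L$ form a stable sequence, then $\theta$ is regular.*

*Proof.* The polar decomposition gives $G=G_1G_2$ with both factors compact. Then $\Gamma_\infty=\mathsf K_1\Gamma_0\mathsf K_2$, where
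$$\mathsf K_2m=\Big(G_2m,\int_Iwm\Big),\qquad\Gamma_0(f,M)=(f,\mathcal E^lM,M,0),\qquad\mathsf K_1(f,\zeta)=(G_1f,\zeta\mathbf 1_I).$$

We claim that $\mathcal M^\theta=\Gamma_0\mathsf K_2\mathcal R^\theta\mathsf K_1$ is norm-continuous in $\theta$. Approximating $G_1,G_2$ by finite-rank operators reduces the claim to the norm-continuity of
$$\theta\mapsto\int_I\theta(u)\phi(u)(\mathcal R^\flat_u-\mathcal E^\flat_u)\,du,\qquad\phi\in L^1(I).$$
This holds because $u\mapsto\mathcal R_u^\flat-\mathcal E_u^\flat$ is a uniform limit of step functions.

By the identity in Lemma 2.1, $\mathcal T^\theta$ and $1-\mathcal M^\theta$ are invertible together, with comparable bounds, on $\mathbb L$ and on each $\Delta_S\mathbb L$. Also $(\mathcal T^\theta)^{-1}p'=\mathsf K_1(1-\mathcal M^\theta)^{-1}p'$. All assertions now follow from Proposition 4.2. ∎

The next result shows that, for a fixed profile, the convexity constant does not depend on which noises the leader uses.

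**Proposition 4.4.** *For regular $\theta$ and every finite $S$, the infimum of $\mathcal Q^\theta$ over unit controls in $\Delta_S\mathbb L$ equals $\lambda(\theta)$.*

*Proof.* Let $S\ne\emptyset$, and call the infimum $\lambda^S$. Consider also the same problem on $[s,T]$, with zero initial states and the filtration of $W^0_\cdot-W^0_s$. It is well defined by Proposition 4.2. Let $\lambda_s$ be its convexity constant, so that $\lambda_0=\lambda(\theta)$.

We first show that $\lambda^S\le\lambda_0\le\lambda_s$ for $0<s<T$. For the two inequalities we use, respectively, the embeddings
$$(\iota_hf)_t=f_t\prod_{j\in S}\frac{W^j_{t\wedge h}}{\sqrt h},\qquad(\iota_hf)_t=\frac{W^0_s-W^0_{s-h}}{\sqrt h}\,f_t\mathbf 1_{t\ge s}.$$
In both cases the scalar factor is independent of $f$. Hence $\|\iota_hf\|\to\|f\|$ and $q(\iota_hf)\to q(f)$ as $h\downarrow0$.

The operators $\mathcal T^\theta$ and $p'$ are built from multiplications, forward and backward operators, $\mathcal E^l$ and $\mathcal B^l$. The first embedding intertwines each of these exactly on processes that vanish on $[0,h]$, and $\|f\mathbf 1_{[0,h]}\|\to0$. The second intertwines them exactly with their versions on $[s,T]$, except that a backward operator leaves an error on $[s-h,s)$ of norm at most $K\sqrt h\|f\|$.

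So if $z$ solves the problem with control $\beta$, then $\mathcal T^\theta\iota_hz-p'\iota_h\beta\to0$. It follows that $\mathcal Q^\theta(\iota_h\beta)\to q(z)$, which proves both inequalities.

For the reverse inequality, apply martingale representation conditionally on $W^0$. Every $f\in\Delta_S\mathbb L$ can be written as
$$f_t=\sum_{k\in S}\int_0^tf^{[k]}(s,t)\,dW^k_s,$$
where $f^{[k]}(s,t)$ is $\mathcal F_s\vee\mathcal F_t^\emptyset$-measurable. In the Wiener chaos expansion, this groups the terms by their last integration variable that does not belong to $W^0$.

By the stochastic Fubini theorem, each operator listed above acts on $f^{[k]}(s,\cdot)$ as its version on $[s,T]$, with $\mathcal F_s$ held fixed. Thus, for $z=(\mathcal T^\theta)^{-1}p'\beta$, the process $z^{[k]}(s,\cdot)$ solves the problem on $[s,T]$ with control $\beta^{[k]}(s,\cdot)$, conditionally on $\mathcal F_s$. The Itô isometry gives
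$$\mathcal Q^\theta(\beta)=\sum_k\int_0^Tq\big(z^{[k]}(s,\cdot)\big)ds\ge\lambda_0\sum_k\int_0^T\|\beta^{[k]}(s,\cdot)\|^2ds=\lambda_0\|\beta\|^2.\qquad∎$$

### 4.3 Stackelberg-Nash equilibrium

**Theorem 4.1.** *Assume that (A1) holds, the profile $1$ is regular, and $\lambda(1)>0$. Then (4.5) has a unique solution $z^\infty(\beta)$ for every $\mathbb F^\emptyset$-adapted control $\beta$. This solution is $\mathbb F^\emptyset$-adapted, and $\mathcal J_\infty(\beta)=q(z^\infty(\beta))$ has a unique minimizer $\beta^*$.*

*Proof.* The operator $\mathcal T^1$ is invertible and commutes with $\Pi_\emptyset$. The functional $\mathcal J_\infty$ is continuous and quadratic, with quadratic part $\mathcal Q^1$. ∎

Given an $\mathbb F^\emptyset$-adapted solution of (4.5), put $\bar z^i=N\int_{I_i}z^{\infty,u}du$. Let $\alpha^{*i}(\beta)$ and $X^{*i}(\beta)$ be given by (4.4) for follower $i$ and the environment $\bar z^i$. These *graphon strategies* are decentralized. They correspond to the optimal controls of the auxiliary problem in [1, Section 5.3].

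## 5 Exact equilibria and propagation of chaos

### 5.1 The main theorem

For a finite set $S$ of noises, let $\theta^N_S$ be the indicator of $\bigcup_{i\in[N]:\,S\subset S_i}I_i$. It marks the followers who observe all of $S$.

Let $\Theta$ be the set of limits of sequences $\theta^{N_k}_{S^{(k)}}$ with $N_k\to\infty$. Let $\Theta_0\subset\Theta$ be the set of such limits in which each $S^{(k)}$ is contained in the leader's observation set. We always have $0,1\in\Theta$ and $1\in\Theta_0$.

**Condition (A2).** Every $\theta\in\Theta$ is regular.

**Condition (A3).** $\lambda(\theta)>0$ for every $\theta\in\Theta_0$.

**Theorem 5.1.** *Let Assumption 3.1 hold. For any sequence of observation patterns, the games are uniformly well posed if and only if (A1), (A2) and (A3) hold.*

*In that case, every sufficiently large game has a unique exact Stackelberg-Nash equilibrium $(\hat\beta,\hat\alpha)$. Denote its states and environments by $\hat X$ and $\hat z$, and evaluate $\alpha^*,X^*,z^\infty$ at $\beta^*$. Then*
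$$\|\hat\beta-\beta^*\|+\|\hat\alpha-\alpha^*\|+\|\hat X-X^*\|+\|\hat z-z^\infty\|\le K(\delta_N+\sqrt{\eta_N}),\tag{5.1}$$
$$|\mathcal J_N(\hat\beta)-\mathcal J_\infty(\beta^*)|\le K(\delta_N+\eta_N).\tag{5.2}$$
*If, in addition, $S_0=\emptyset$, then*
$$\|\hat\beta-\beta^*\|\le K(\delta_N+\eta_N),\qquad\|\hat\alpha-\alpha^*\|\le K(\delta_N+\rho_N).\tag{5.3}$$

Norms of $N$-tuples are root mean squares over the followers. The next subsection is devoted to the proof.

### 5.2 Proof of the main theorem

We write $\delta,\eta,\rho$ for $\delta_N,\eta_N,\rho_N$. The symbols $\mathcal R,\mathcal R^\flat,\mathcal E^\flat,g$ now refer to the $N$th game.

**Proposition 5.1 (First-order conditions).** *The gradient of $J^i$ in $\mathcal U^i$ is*
$$\nabla_iJ^i=\mathcal H_i\alpha^i+\mathcal L_i\Pi_{S_i}z^i+\ell^i+r^i,\qquad\|r^i\|\le K\eta\,(1+|x_0^i|+\|\alpha^i\|+\|z^i\|),\tag{5.4}$$
*and its Hessian in $\alpha^i$ is $\mathcal H_i+O(\eta)$. Moreover, (W1) is equivalent to (A1).*

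*Proof.* We have $J^i=j^i(\alpha^i,z^i)$. By (3.3), a change $v$ in $\alpha^i$ changes $z^i$ by $\Lambda_{ii}\mathcal B_iv$. Hence $r^i=\Pi_{S_i}(\Lambda_{ii}\mathcal B_i)^*\nabla_zj^i$, and both estimates follow from Proposition 3.1(2). In particular, (A1) implies (W1).

Conversely, assume (W1). Then $\mathcal H_i\ge c-K\eta$ on the controls adapted to $W^i$ alone. Letting $N\to\infty$, we obtain $\mathcal H\ge c$ on such controls for every tuple in the closure of $\{\mathbf c^u:u\in I\}$. This closure is compact, since $\mathbf c$ is a uniform limit of step functions.

Sun, Li and Yong [22, Section 4] proved that a stochastic LQ cost with bounded deterministic coefficients and zero data is uniformly convex if and only if (4.1) has a solution with $\hat R\ge c'$ a.e. for some $c'>0$. As noted after (A1), such a solution persists near each tuple, with locally uniform bounds. A finite covering gives (A1). ∎

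Let $\mathcal N$ be the linear part of the map $\alpha\mapsto\nabla J=(\nabla_iJ^i)_i$ on $\mathcal U$. Under (W1), Nash equilibria of the perturbed game are exactly the solutions of $\nabla J+f=0$. So (W2) says that $\mathcal N$ is stable.

**Proposition 5.2 (Exact Nash response).** *Assume (A1). Then $\mathcal N$ is stable if and only if (A2) holds. In that case, for large $N$, all $\theta_S^N$ are regular and $\|(\mathcal T^{\theta^N_S})^{-1}\|\le K$.*

*Proof.* Put
$$\mathcal R_\Pi=\mathcal R\Pi+\mathcal E(1-\Pi)=\mathcal E+\mathcal B\mathcal K\Pi,\qquad\mathcal R^\flat_\Pi=\mathcal R^\flat\Pi+\mathcal E^\flat(1-\Pi).$$
By (5.4), $\mathcal N=\mathcal H(1-\mathcal K\Pi\Lambda\mathcal B)+O(\eta)$. Lemma 2.1 gives
$$\mathcal N\sim1-\Lambda\mathcal B\mathcal K\Pi=(1-\Gamma\mathcal E)^{-1}(1-\Gamma\mathcal R_\Pi)\sim1-\Gamma\mathcal R_\Pi.$$

We next remove the followers' diffusion terms. Let $\mathsf P'=1-\mathsf P$. By Proposition 3.1(3), (3.2) and (4.3),
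$$\Gamma=\mathsf P'\Gamma\mathsf P'+O(\sqrt\eta),\qquad\mathsf P'\mathcal R_\Pi\mathsf P'=\mathsf P'\mathcal R_\Pi^\flat\mathsf P'.\tag{5.5}$$
Therefore
$$1-\Gamma\mathcal R_\Pi\sim1-\mathsf P'\Gamma\mathsf P'\mathcal R_\Pi\sim1-\Gamma\mathsf P'\mathcal R_\Pi\mathsf P'.$$
The same chain for $\mathcal R_\Pi^\flat$ ends at the same operator. Hence $\mathcal N\sim1-\Gamma\mathcal R^\flat_\Pi$.

This last operator commutes with every $\Delta_S$. By (2.1), $\Pi$ acts on $\Delta_S\mathbb L$ as multiplication by $\theta_S^N$. Extend $1-\Gamma\mathcal R^\flat_\Pi$ by the identity on the orthogonal complement of the step functions. Assumption 3.1 then gives
$$1-\Gamma\mathcal R_\Pi^\flat=\bigoplus_S\mathcal T^{\theta^N_S}\big|_{\Delta_S\mathbb L}+O(\delta).\tag{5.6}$$

If the direct sum is stable, Proposition 4.3 shows that every $\theta\in\Theta$ is regular. Conversely, assume (A2). Every sequence $\theta^{N_k}_{S^{(k)}}$ with $N_k\to\infty$ has a subsequence converging to a regular profile. Proposition 4.3 then gives the last assertion, and with it the stability of the direct sum. ∎

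The following estimate requires neither (A2) nor (A3).

**Proposition 5.3 (Residual of the graphon strategies).** *Assume (A1). Let $\beta$ and $z^\infty$ be $\mathbb F^\emptyset$-adapted and satisfy (4.5). Put $L=1+\|\beta\|+\|z^\infty\|$, and let $z$ be the environment produced by $(\alpha^*(\beta),\beta)$ in the finite game. Then, for large $N$,*
$$\|\bar z-z^\infty\|\le K\delta L,\qquad\|z-\bar z\|\le K(\delta+\sqrt\eta)L,\qquad\|\nabla J(\alpha^*(\beta))\|\le K(\delta+\rho)L.$$

*Proof.* Replacing the data in (4.5) by those of the $N$th game creates an error $O(\delta L)$. So $z^\infty$ is within $K\delta L$ of a step function, which gives the first bound. Averaging the perturbed equation over the cells $I_i$ shows that
$$e:=\Gamma(\mathcal R^\flat\bar z+g)+p(\beta)-\bar z\qquad\text{satisfies}\qquad\|e\|\le K\delta L.$$

Put $\tilde X=X^*-\Pi_\emptyset X^*$. Its entries $\tilde X^j\in\Delta_{\{j\}}\mathbb L$ are pairwise orthogonal, and $\|\tilde X\|\le KL$. The actual states are $X^*+\mathcal E(z-\bar z)$, so (3.3) gives
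$$z-\bar z=(1-\Gamma\mathcal E)^{-1}e+\Lambda\tilde X.\tag{5.7}$$
The second bound follows from Proposition 3.1(2).

By (4.4) and (5.4), $\nabla_iJ^i=\mathcal L_i\Pi_{S_i}(z^i-\bar z^i)+r^i$. The operators $\Gamma$ and $\mathcal E$, and hence $\Lambda$, preserve the tuples whose entries all lie in the kernel of $\Pi_{S_i}$. Since $\Pi_{S_i}\tilde X^j=0$ for $j\notin S_i$, these entries do not contribute to $\Pi_{S_i}(\Lambda\tilde X)^i$. Thus
$$\|\Pi_{S_i}(\Lambda\tilde X)^i\|^2\le K\sum_{j\in S_i}(a_{ij}^2+\eta^2)\|\tilde X^j\|^2.\tag{5.8}$$
Averaging over $i$, and also using $\|\Lambda\tilde X\|\le K\sqrt\eta L$, we get $\|\Pi\Lambda\tilde X\|\le K\rho L$. This proves the third bound. ∎

Assume now (A1) and (A2), so that we may take $L=1+\|\beta\|$. By the stability of $\mathcal N$, the exact responses $\hat\alpha(\beta),\hat X(\beta),\hat z(\beta)$ are affine in $\beta\in\mathcal U^0$ and bounded by $KL$. For $\mathbb F^\emptyset$-adapted $\beta$, Proposition 5.3 and (3.3) give
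$$\|\hat\alpha(\beta)-\alpha^*(\beta)\|\le K(\delta+\rho)L,\qquad\|\hat X(\beta)-X^*(\beta)\|+\|\hat z(\beta)-z^\infty(\beta)\|\le K(\delta+\sqrt\eta)L.\tag{5.9}$$

**Proposition 5.4 (The leader's reduced cost).** *Assume (A1) and (A2), and let $N$ be large. For every $\beta\in\mathcal U^0$,*
$$\Big|\mathcal J_N(\beta)-\mathcal J_\infty(\Pi_\emptyset\beta)-\sum_{\emptyset\ne S\subset S_0}\mathcal Q^{\theta^N_S}(\Delta_S\beta)\Big|\le K(\delta+\sqrt\eta)L^2.\tag{5.10}$$
*If $\beta$ is $\mathbb F^\emptyset$-adapted, then*
$$|\mathcal J_N(\beta)-\mathcal J_\infty(\beta)|\le K(\delta+\eta)L^2.\tag{5.11}$$

*Proof.* Setting (5.4) to zero gives $\hat X=\mathcal R_\Pi\hat z+\check y+O(\eta L)$. Hence
$$\hat z=\Gamma(\mathcal R_\Pi\hat z+\check y)+p(\beta)+O(\eta L).\tag{5.12}$$
The entries of $\check y-g$ are pairwise orthogonal, so $\Gamma\check y=\Gamma g+O(\sqrt\eta)$. Since $\hat z=\Gamma\hat X+p(\beta)$ and $p(\beta)$ is the same for all followers, we also have $\|\mathsf P\hat z\|\le K\sqrt\eta L$. By (5.5), equation (5.12) becomes
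$$(1-\Gamma\mathcal R^\flat_\Pi)\hat z=\Gamma g+p(\beta)+O(\sqrt\eta L).$$
Inverting with (5.6) yields
$$\hat z=z^\infty(\Pi_\emptyset\beta)+\sum_{\emptyset\ne S\subset S_0}(\mathcal T^{\theta_S^N})^{-1}p'\Delta_S\beta+O\big((\delta+\sqrt\eta)L\big).$$
The form $q$ is additive over the decomposition (2.1), which proves (5.10).

Now let $\beta$ be $\mathbb F^\emptyset$-adapted. We show that the error in the conditional mean $\Pi_\emptyset\hat z$ is smaller than the error in $\hat z$. Since $i\in S_i$, we have $\Pi_{\{i\}}(\mathcal R_\Pi\hat z)^i=\mathcal R_i\Pi_{\{i\}}\hat z^i$. With (4.3), this gives
$$\Pi_\emptyset(\mathcal R_\Pi\hat z)^i=\mathcal R_i^\flat\Pi_\emptyset\hat z^i+\Pi_\emptyset\mathcal R_i\Delta_{\{i\}}\hat z^i.$$
Moreover,
$$\Delta_{\{i\}}\hat z^i=\Gamma_{ii}\tilde X^i+\big(\Gamma\Delta_{\{i\}}(\hat X-X^*)\big)^i.$$
Use Proposition 3.1(1), the mutual orthogonality of the $\Delta_{\{i\}}$, and (5.9). We obtain
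$$\frac1N\sum_i\|\Delta_{\{i\}}\hat z^i\|^2\le K\eta^2L^2+K\eta\|\hat X-X^*\|^2\le K(\delta+\eta)^2L^2.$$

Applying $\Pi_\emptyset$ to (5.12) now shows that $\Pi_\emptyset\hat z$ satisfies (4.5) up to $O((\delta+\eta)L)$. Hence $\|\Pi_\emptyset\hat z-z^\infty\|\le K(\delta+\eta)L$. Finally,
$$q(\hat z)=q(\Pi_\emptyset\hat z)+q\big((1-\Pi_\emptyset)\hat z\big),$$
and the last term is $O((\delta+\sqrt\eta)^2L^2)$ by (5.9). This proves (5.11). ∎

*Proof of Theorem 5.1.* By Propositions 5.1 and 5.2, (W1) and (W2) together are equivalent to (A1) and (A2). Assume these conditions.

If two quadratic functionals differ by at most $\epsilon(1+\|\beta\|)^2$, then their Hessians and their gradients at zero differ by $O(\epsilon)$. So (5.10) and Proposition 4.4 show that the infimum of the quadratic part of $\mathcal J_N$ over the unit sphere of $\mathcal U^0$ is
$$\min_{S\subset S_0}\lambda(\theta^N_S)+O(\delta+\sqrt\eta).\tag{5.13}$$
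By compactness of the set of profiles and continuity of $\lambda$, the lower limit of (5.13) equals $\min_{\theta\in\Theta_0}\lambda(\theta)$, and this minimum is attained. Hence (W3) is equivalent to (A3).

Assume (A3) as well. The comparison functional in (5.10) has zero gradient at $\beta^*$. Thus $\|\nabla\mathcal J_N(\beta^*)\|\le K(\delta+\sqrt\eta)$, and (W3) gives the same bound for $\|\hat\beta-\beta^*\|$. Estimate (5.1) follows from (5.9) and the uniform Lipschitz continuity of the exact responses. Next,
$$0\le\mathcal J_N(\beta^*)-\mathcal J_N(\hat\beta)\le K\|\hat\beta-\beta^*\|^2,\tag{5.14}$$
which together with (5.11) gives (5.2). If $S_0=\emptyset$, then (5.11) holds on all of $\mathcal U^0$, and the same argument gives (5.3). ∎

## 6 Special cases

### 6.1 Decentralized, centralized and arbitrary patterns

**Corollary 6.1.** *Let Assumption 3.1 hold.*

*(1) Suppose either that $S_0=\emptyset$ and $\max_j|\{i\ge1:j\in S_i\}|=o(N)$, or that $S_i=[N]$ for all followers. Then the games are uniformly well posed if and only if the hypotheses of Theorem 4.1 hold.*

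*(2) The games are uniformly well posed for every sequence of patterns if and only if (A1) holds and every profile $\theta$ is regular with $\lambda(\theta)>0$.*

*Proof.* In (1), we have $\Theta=\{0,1\}$ and $\Theta_0=\{1\}$. In (2), only necessity needs proof. Given $\theta$, choose sets $O_N\subset[N]$ whose indicators converge weak-$*$ to $\theta$. Starting from the decentralized pattern, let the leader and the followers in $O_N$ also observe $W^1$. Then $\theta\in\Theta_0$. ∎

In particular, the decentralized games are uniformly well posed exactly when the centralized games are. In the decentralized case we obtain a $(0,0)$-Stackelberg-Nash equilibrium in the sense of [1, Definition 5.2].

### 6.2 Dense and sparse networks

Suppose that at most $k$ followers observe each follower's noise. If $|a_{ij}|\le K/N$, then
$$\eta_N\le K/N,\qquad\rho_N\le K\sqrt k/N.$$
For such bounded kernels, convergence in cut norm implies convergence in operator norm [23, Appendix E].

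Now let $(d_Na_{ij})$ be the adjacency matrix of an Erdős–Rényi graph with edge probability $d_N/N$, where $d_N/\log N\to\infty$. With probability at least $1-N^{-2}$, this matrix is within $K\sqrt{d_N}$ of its mean in operator norm [24, Theorem 5.2]. Together with Chernoff's bound for the degrees, this shows that almost surely, for large $N$,
$$\|G_N-G\|_{\rm op}\le Kd_N^{-1/2},\qquad\eta_N\le K/d_N,\qquad\rho_N\le K\sqrt k/d_N,$$
where $G$ has the constant kernel $1$.

### 6.3 The graphon strategies in the setting of [1]

Suppose that the coefficients do not depend on the follower or on $N$, the kernels take values in $[0,1]$, and $x_0,w$ are bounded. Assumption 5.2 of [1] says that
$$\kappa_N:=N\max_i\int_{I_i}\Big(\|G(u,\cdot)-G_N(u,\cdot)\|_1+|x_0-x_0^N|+|w-w^N|\Big)du\to0.$$
It implies Assumption 3.1, because bounded functions that converge in $L^1$ also converge in $L^2$.

**Corollary 6.2.** *In this setting, and under the hypotheses of Proposition 5.3, follower $i$ can lower its cost by at most $K(\kappa_N^2+|S_i|N^{-2})L^2$ by deviating from $\alpha^*(\beta)$ within $\mathcal U^i$.*

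*Proof.* Since $G$ is bounded, (4.5) gives $\|z^{\infty,u}\|\le KL$ for a.e. $u$. The same bound follows for the mean states $(\mathcal R^1z^\infty+g_\infty)^u$ and for every $\tilde X^j$. The definition of $\kappa_N$ then gives $\max_j\|e^j\|\le K\kappa_NL$.

Since $\eta_N\le K/N$, Proposition 3.1(1) yields $\|z^i\|\le KL$ and
$$\|((1-\Gamma\mathcal E)^{-1}e)^i\|\le\|e^i\|+K\|e\|.$$
By (5.4), (5.7) and (5.8), $\|\nabla_iJ^i\|\le K(\kappa_N+|S_i|^{1/2}/N)L$. By (W1), the gain from a deviation is at most $K\|\nabla_iJ^i\|^2$. ∎

For decentralized deviations, the followers' error $\kappa_N+N^{-1/2}$ of [1] thus becomes $\kappa_N^2+N^{-2}$, without (A2) or (A3). If these two conditions also hold and $S_0=\emptyset$, then (5.14) shows that the leader loses at most $K(\delta_N+1/N)^2$ by using $\beta^*$ against the exact response.

## 7 Examples

All variables in this section are scalar, the leader has no state, $w\equiv1$, and $\tau=T-s$. Condition (A1) holds in each example, because the followers' weights are nonnegative and their control weight is $1$.

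**Example 7.1 (The rates for the controls are attained).** Let $T=1$, $a_{ij}=1/N$, $x_0^i=1$, and
$$dX^i=(\alpha^i+\beta)dt+dW^i,\qquad2J^i=\|\alpha^i\|^2+\mathbb E|X^i_1+M_1|^2,\qquad2J^l=\|\beta\|^2+\mathbb EM_1^2.$$
Here $\delta_N=0$. In (4.6), the terminal aggregate $\bar m=\int_Im_T$ satisfies $\bar m=-\frac\tau{1+\tau}(\int_I\theta)\bar m$. So every profile is regular, and $\lambda\ge\frac12$.

Divide the followers into groups of size $k$, each of which shares its noises, and let $S_0=\emptyset$. With $\gamma=1+1/N$, the first-order conditions are
$$\alpha^i_t=-\gamma\,\mathbb E[X_1^i+M_1|\mathcal F_t^{S_i}].$$
They give $\mathbb EM_1=(1+\mathbb E\int_0^1\beta\,dt)/r$ with $r=3+2/N$. The process $(1-\Pi_\emptyset)M$ does not depend on $\beta$, and the random part of $\beta$ only adds a nonnegative cost. Hence
$$\hat\beta=-\frac1{1+r^2},\qquad\mathbb E\hat\alpha^i_t=-\frac{r(r-1)}{1+r^2}.$$
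Both expressions have nonzero derivative at $r=3$, so both differ from their limits by at least $c/N$.

For $i,j$ in the same group, let $h_{ij}(s)$ be the mean of the $W^j$-integrand of the martingale $\hat\alpha^i$. Let $\Sigma$ be its sum over $i$ in the group. Then
$$h_{ij}=-\gamma\big[\mathbf 1_{i=j}+\tau h_{ij}+(1+\tau\Sigma)/N\big].$$
Summing over $i$ gives $1+\tau\Sigma=[1+\gamma\tau(1+k/N)]^{-1}\ge1/5$. So $|h_{ij}|\ge1/(10N)$ for $i\ne j$, whereas these integrands vanish for $\alpha^*$. Together with the error in the mean, this gives $\|\hat\alpha-\alpha^*\|\ge c\sqrt k/N$. Both rates in (5.3) are therefore attained.

In the centralized game, the $W^j$-innovation of $M_1$, for $j\ge1$, is
$$\frac{N^{-1}+\int_s^1\beta^{(j)}(s,t)\,dt}{1+2\gamma\tau}.$$
Minimizing gives $\hat\beta^{(j)}(s,t)=-N^{-1}[\tau+(1+2\gamma\tau)^2]^{-1}$. Hence $\|\hat\beta-\beta^*\|\ge cN^{-1/2}$, and (5.1) is attained too.

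**Example 7.2 (Sharing information can destroy the Nash equilibrium).** Let $T=2$, let $N\ge8$ be even, and let $a_{ij}=\mathbf 1_{i\ne j}/N$. Take zero initial states and
$$dX^i=\alpha^idt+dW^i,\qquad2J^i=\|\alpha^i\|^2+\mathbb E|X^i_T-\nu_i\upsilon^i_T|^2,\qquad2J^l=\|\beta\|^2,$$
where $\nu_i=4$ for $i\le N/2$ and $\nu_i=-4$ otherwise.

Problem (4.6) has a nonzero solution exactly when $\frac\tau{1+\tau}\int_I\theta\nu=1$. The profile $1$ is regular, so the decentralized and centralized games are uniformly well posed. The profile $\mathbf 1_{(0,1/2]}$ is not regular.

Let the first $N/2$ followers share their noises, and let the others remain decentralized. Suppose that a Nash equilibrium exists, so that $\alpha^i_t=-\mathbb E[X_T^i-\nu_i\upsilon_T^i|\mathcal F_t^{S_i}]$. Let $\Sigma\in L^2(0,T)$ be the sum, over $i\le N/2$, of the mean $W^1$-integrands of these martingales. Summing as in Example 7.1 gives
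$$\big(1-(1-4/N)\tau\big)\Sigma=1-4/N\quad\text{a.e.}$$
Then $\Sigma$ has a pole at $\tau=N/(N-4)\le2$ and is not square-integrable. Hence the followers have no Nash equilibrium, for any even $N\ge8$.

**Example 7.3 (One extra observation can destroy the leader's optimum).** Let $T=1$, take $a_{ij}=0$ and zero initial states, and let
$$dX^i=(\alpha^i+\beta)dt+dW^i,\qquad2J^i=\|\alpha^i\|^2+\mathbb E|X_1^i|^2,\qquad2J^l=\|\beta\|^2-2\mathbb EM_1^2.$$
Every profile is regular. For $\theta=1$, the followers damp the effect of an innovation of $\beta$ at time $s$ by the factor $(1+\tau)^{-1}$, and the effect of its mean by $1/2$. Since $\tau/(1+\tau)^2\le\frac14$, we get $\lambda(1)\ge\frac14$. For $\theta=0$, the control $\beta\equiv1$ gives $\lambda(0)\le-\frac12$.

The decentralized games are thus uniformly well posed. If the leader alone is also allowed to observe $W^1$, then $\theta^N_{\{1\}}\to0$. By (5.13), $\mathcal J_N$ is then unbounded below for all large $N$.

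**Example 7.4 (Convexity of the limit is not enough).** Take zero initial states, $a_{ij}=1/N$, the decentralized pattern, and
$$dX^i=\alpha^idt+\beta\,dW^i,\qquad2J^i=\|\alpha^i\|^2,\qquad2J^l=-\mathbb EM_T^2.$$
Then $\mathcal J_\infty\equiv0$, so the limiting game is convex and solvable. However, $\mathcal J_N(\beta)=-\|\beta\|^2/(2N)$, and the leader has no $\varepsilon$-optimal control for any $\varepsilon$. This example satisfies Assumptions 5.1–5.3 of [1], although not the Riccati conditions for the leader in Section 4 of that paper. So (A3) cannot be weakened to $\lambda\ge0$, even for approximate equilibria.

## 8 Conclusion

For LQ leader-follower games whose data converge as in Assumption 3.1, we characterized uniform well-posedness under every sequence of noise-observation patterns. Up to a vanishing error, the finite game splits into limiting games, one for each set of noises, in which only the followers who observe that set react. When (A1)–(A3) hold, this yields unique exact equilibria for large $N$ and their convergence to the graphon equilibrium.

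The necessity part concerns uniform well-posedness, not the existence of an equilibrium for particular data. Strategies are open-loop and observations are exogenous, so players do not learn from states or actions. Feedback information, networks of bounded degree, and the boundary case $\min_{\Theta_0}\lambda=0$ remain to be studied.

## References

[1] W. Chen, J. Shi, General leader-follower linear-quadratic stochastic graphon games with indefinite control weights, arXiv:2609.24185.

[2] W. Chen, J. Shi, Leader-follower linear-quadratic stochastic graphon games, arXiv:2601.22429.

[3] W. Chen, J. Shi, Well-posedness and propagation of chaos for fully coupled graphon-aggregated FBSDEs with common noise and applications, arXiv:2612.21350.

[4] J.-M. Lasry, P.-L. Lions, Mean field games, *Jpn. J. Math.* 2 (2007).

[5] M. Huang, R. P. Malhamé, P. E. Caines, Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle, *Commun. Inf. Syst.* 6 (2006).

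[6] F. Parise, A. Ozdaglar, Graphon games: a statistical framework for network games and interventions, *Econometrica* 91 (2023).

[7] P. E. Caines, M. Huang, Graphon mean field games and their equations, *SIAM J. Control Optim.* 59 (2021).

[8] A. Aurell, R. Carmona, M. Laurière, Stochastic graphon games: II. The linear-quadratic case, *Appl. Math. Optim.* 85 (2022).

[9] D. Lacker, A. Soret, A label-state formulation of stochastic graphon games and approximate equilibria on large networks, arXiv:2204.09642.

[10] E. Neuman, S. Tuschmann, Stochastic graphon games with memory, arXiv:2411.05896.

[11] J. Yong, A leader-follower stochastic linear quadratic differential game, *SIAM J. Control Optim.* 41 (2002).

[12] J. Moon, T. Başar, Linear quadratic mean field Stackelberg differential games, *Automatica* 97 (2018).

[13] P. Bergault, P. Cardaliaguet, C. Rainer, Mean field games in a Stackelberg problem with an informed major player, arXiv:2311.05229.

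[14] A. Bensoussan, Z. Huang, S. Wang, S. C. P. Yam, On convergence rates of general $N$-player Stackelberg games to their mean field limits, arXiv:2510.02380.

[15] B.-C. Wang, H. Zhang, M. Fu, Y. Liang, Decentralized strategies for finite population linear-quadratic-Gaussian games and teams, arXiv:2206.05754.

[16] W. Cong, J. Shi, B. Wang, Linear-quadratic Stackelberg mean field games and teams with arbitrary population sizes, arXiv:2412.16203.

[17] M. Huang, M. Zhou, Linear quadratic mean field games: asymptotic solvability and relation to the fixed point approach, *IEEE Trans. Automat. Control* 65 (2020).

[18] M. Huang, X. Yang, Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria, arXiv:2107.09168.

[19] M. Miyashita, T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.

[20] B. Efron, C. Stein, The jackknife estimate of variance, *Ann. Statist.* 9 (1981).

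[21] E. Abi Jaber, E. Neuman, M. Voß, Equilibrium in functional stochastic games with mean-field interaction, preprint, 2023.

[22] J. Sun, X. Li, J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, *SIAM J. Control Optim.* 54 (2016).

[23] S. Janson, *Graphons, cut norm and distance, couplings and rearrangements*, NYJM Monographs 4 (2013).

[24] J. Lei, A. Rinaldo, Consistency of spectral clustering in stochastic block models, *Ann. Statist.* 43 (2015).
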